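# A SHORT PROOF OF THE REDUCTION THEOREM FOR THE MINIMUM COMPLIANCE DESIGN OF STRUCTURES OF CUBIC SYMMETRY

Claude

*Autonomous unpublished manuscript*

The paper concerns the theorem of Czubacki and Lewiński which reduces the minimum compliance design of a spatial body of cubic symmetry, under one load and a cost linear in the moduli, to a stress-based problem of linear growth and to its dual. A short proof is given for bounded Lipschitz domains and square integrable tractions. The successive minimizations over the moduli and over the anisotropy directions are replaced by a one-line inequality: on a certain cylinder of strains, the quadratic form of every cubic Hooke tensor is bounded by its unit cost. As in the original theorem, the formulae for the optimal material presuppose that the stress-based problem has a minimizer. Under this assumption the case of equality also shows that the equilibrium problem of the optimal body is solvable, and that its stress field is that minimizer.

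## 1. Introduction

The present paper gives a short proof of the theorem of Czubacki and Lewiński [2015] on the stiffest body that can be built, at a given cost, from a material having cubic symmetry at each point. The three moduli and the axes of symmetry may vary freely within the feasible domain $\Omega$.

The problem belongs to free material design. If the Hooke tensor is only required to be positive semidefinite, as in [Bendsøe et al. 1994], the design variables can be eliminated, and it remains to minimize the integral of the Euclidean norm of a statically admissible stress; see [Czarnecki and Lewiński 2012]. For isotropic materials Czarnecki [2015] obtained the same reduction with a norm of the form

$$|||\tau|||=\alpha\,|\operatorname{tr}\tau|+\beta\,\|\operatorname{dev}\tau\|. \tag{1-1}$$

A cubic Hooke tensor is determined by an orthonormal triplet $(n,m,p)$ and by moduli $a,b,c\ge 0$. It reads [Walpole 1984]

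$$C=aJ+bL+cM. \tag{1-2}$$

If a symmetric tensor $\varepsilon$ is written as a matrix in the basis $(n,m,p)$, then $J\varepsilon=\frac13(\operatorname{tr}\varepsilon)I$, while $L\varepsilon$ is the off-diagonal part and $M\varepsilon$ the diagonal part of $\operatorname{dev}\varepsilon$. Thus $J,L,M$ are mutually orthogonal projectors whose sum is the identity. Given positive numbers $\alpha_1,\alpha_2,\alpha_3,\Lambda$, a *design* is a measurable field of triplets and moduli such that

$$\int_\Omega w(C)\,dx=\Lambda,\qquad w(C)=\alpha_1a+\alpha_2b+\alpha_3c. \tag{1-3}$$

The problem is the following:

> *For one given load and a given support, find the infimum $Y^*$ of the compliance over all designs, and construct a design attaining it.*

From now on the coefficients in (1-1) are

$$\alpha=\sqrt{\alpha_1/3},\qquad \beta=\min(\sqrt{\alpha_2},\sqrt{\alpha_3}),$$

and $B$ is the cylinder of strains

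$$B=\{\varepsilon\in\mathbb E^2_s \mid |\operatorname{tr}\varepsilon|\le 3\alpha,\ \|\operatorname{dev}\varepsilon\|\le\beta\}. \tag{1-4}$$

Let $\Sigma(\Omega)$ and $V(\Omega)$ be the sets of admissible stresses and displacements, and let $f$ be the virtual work of the load. The two auxiliary problems are

$$Z=\inf\Big\{\int_\Omega|||\tau|||\,dx \Bigm| \tau\in\Sigma(\Omega)\Big\}, \tag{P}$$

$$\max\{f(v)\mid v\in V(\Omega),\ \varepsilon(v)\in B\text{ a.e. in }\Omega\}. \tag{P*}$$

We shall prove the following theorem under the assumptions of Section 2: a bounded Lipschitz domain, a support of positive area and a nontrivial square integrable traction.

**(i)** *The least compliance is $Y^*=Z^2/\Lambda$.*

**(ii)** *Suppose that $\sigma$ is a minimizer of* (P), *and put*

$$a^*=\frac{\Lambda}{Z}\,\frac{|\operatorname{tr}\sigma|}{3\alpha},\qquad g^*=\frac{\Lambda}{Z}\,\frac{\|\operatorname{dev}\sigma\|}{\beta}. \tag{1-5}$$

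*If $\alpha_2<\alpha_3$, the design $C^*=a^*J+g^*L$ is optimal, the triplet being one in which $\operatorname{dev}\sigma$ has zero diagonal. If $\alpha_2\ge\alpha_3$, the design $C^*=a^*J+g^*M$ is optimal, the triplet consisting of eigenvectors of $\sigma$. Measurable fields of such triplets exist, and any of them may be used.*

**(iii)** *The cylinder $B$ is the unit ball of the norm dual to* (1-1). *The maximum in* (P\*) *is attained and equals $Z$.*

**(iv)** *In the situation of* (ii), *the equilibrium problem of the body $C^*$ has a solution in $V(\Omega)$. Every such solution gives the stress $\sigma$ and the compliance $Z^2/\Lambda$. The load does no work on admissible displacements of zero energy.*

Statements (i)–(iii) are due to Czubacki and Lewiński [2015]. So are two parts of (iv), which they treat for $\alpha_2>\alpha_3$: the last assertion, and the uniqueness of the stress provided that it exists.

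Their derivation first minimizes over the moduli by a variational lemma from an earlier paper; for proofs of this lemma see also [Lewiński 2021] and [Bołbotowski et al. 2025, Lemma 2.1]. It then finds the range of an orientation-dependent quadratic form from the stationarity conditions of Norris [2006a], and minimizes a concave function over that range. The dual norm requires another maximization. The equilibrium problem is handled separately, through a description of the kernel of the energy. The appeal to stationarity can be shortened by [Norris 2006b], where the extremal orientations are recognized as the principal axes and the axes of pure shear, but this leaves the other steps in place.

Here these two systems of axes are kept, and both are constructed. The variational lemma, the range of the quadratic form and the concave minimization are replaced by the inequality (3-3), which does not involve the orientation. The dual norm is read off from the cylinder. The case of equality (3-4) gives the optimal material together with its displacement field, so the kernel need not be described.

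The idea of testing all designs against one bounded virtual strain goes back to Michell [1904] and underlies [Bouchitté and Buttazzo 2001]. Bołbotowski and Lewiński [2020] developed it for closed convex cones of Hooke tensors. They define the locking locus by the largest energy available at unit cost, and obtain the displacement by rescaling the dual maximizer. The present proof follows that viewpoint but uses none of its theorems; the cubic tensors do not form a convex cone. For other versions of free material design, the coincidence of the auxiliary and the actual stresses is also shown in [Lewiński 2021].

The notation is as follows. The space $\mathbb E^2_s$ of symmetric $3\times3$ tensors carries the product $\tau\cdot\varepsilon=\tau_{ij}\varepsilon_{ij}$ and the corresponding norm $\|\cdot\|$. Its unit tensor is $I$, and $\operatorname{dev}\tau=\tau-\frac13(\operatorname{tr}\tau)I$. The symmetric gradient of $v$ is $\varepsilon(v)$.

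## 2. Setting of the optimum design problem

The original paper leaves the function spaces unspecified, so we fix them here. Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain. It is clamped on a part $\Gamma_2$ of its boundary of positive area, and loaded on another part $\Gamma_1$ by tractions $T\in L^2(\Gamma_1;\mathbb R^3)$. Put

$$H=\{v\in H^1(\Omega;\mathbb R^3)\mid v=0\text{ on }\Gamma_2\},\qquad f(v)=\int_{\Gamma_1}T\cdot v\,ds.$$

Since the moduli are merely integrable, we let $V(\Omega)$ consist of those $v\in H$ whose strain is essentially bounded. The set $\Sigma(\Omega)$ consists of all $\tau\in L^1(\Omega;\mathbb E^2_s)$ such that

$$\int_\Omega\tau\cdot\varepsilon(v)\,dx=f(v)\quad\text{for all }v\in V(\Omega). \tag{2-1}$$

One may instead take $V(\Omega)=H$ and square integrable stresses; all the arguments below hold unchanged for that choice. We assume that $f$ does not vanish identically on $V(\Omega)$, so that $0\notin\Sigma(\Omega)$.

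Korn's inequality states that $\|v\|_{H^1}\le K\|\varepsilon(v)\|_{L^2}$ for all $v\in H$, with a constant $K$; see [Ciarlet 1988, Theorem 6.3-4]. Hence

$$E=\{\varepsilon(v)\mid v\in H\}$$

is a closed subspace of $L^2(\Omega;\mathbb E^2_s)$. The Riesz theorem in $E$ shows that $\Sigma(\Omega)$ is not empty.

The compliance of a design and its least value are

$$Y(C)=\inf_{\tau\in\Sigma(\Omega)}\int_\Omega\tau\cdot(C^{-1}\tau)\,dx,\qquad Y^*=\inf_{\text{designs }C}Y(C), \tag{2-2}$$

where

$$\tau\cdot(C^{-1}\tau)=\frac{\|J\tau\|^2}{a}+\frac{\|L\tau\|^2}{b}+\frac{\|M\tau\|^2}{c}, \tag{2-3}$$

with $0/0=0$ and $r/0=+\infty$ for $r>0$. Thus (2-3) is finite exactly when $\tau=C\eta$ for some $\eta\in\mathbb E^2_s$, and then it equals $\eta\cdot(C\eta)$.

## 3. Elimination of the moduli and of the anisotropy directions

We begin at a single point. For $\tau\in\mathbb E^2_s$ and $\varepsilon\in B$ we have

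$$\tau\cdot\varepsilon=\tfrac13\operatorname{tr}\tau\,\operatorname{tr}\varepsilon+\operatorname{dev}\tau\cdot\operatorname{dev}\varepsilon\le|||\tau|||, \tag{3-1}$$

with equality if and only if

$$|\operatorname{tr}\tau|\operatorname{tr}\varepsilon=3\alpha\operatorname{tr}\tau,\qquad \|\operatorname{dev}\tau\|\operatorname{dev}\varepsilon=\beta\operatorname{dev}\tau. \tag{3-2}$$

A strain $\varepsilon\in B$ satisfying (3-2) will be said to *match* $\tau$. Every $\tau$ has a matching strain, since the trace and the deviator can be prescribed independently.

A projector does not increase the norm. Therefore, for every cubic tensor $C$, however oriented, and every $\varepsilon\in B$,

$$\varepsilon\cdot(C\varepsilon)=\tfrac13a(\operatorname{tr}\varepsilon)^2+b\|L\operatorname{dev}\varepsilon\|^2+c\|M\operatorname{dev}\varepsilon\|^2\le\alpha_1a+\beta^2(b+c)\le w(C). \tag{3-3}$$

Next we assign to each $\tau$ a cubic tensor $C_\tau$ for which (3-3) is an equality on the strains matching $\tau$. Write $s=\operatorname{dev}\tau$, and let $Q$ be the projector belonging to the cheaper of the moduli $b,c$. We choose the triplet so that $Qs=s$.

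**Case 1:** $\alpha_2<\alpha_3$, $Q=L$. The diagonal of $s$ must vanish. Let $e_1,e_2,e_3$ be orthonormal eigenvectors of $s$ and put $n=(e_1+e_2+e_3)/\sqrt3$. Then $n\cdot(sn)=\frac13\operatorname{tr}s=0$, so the quadratic form of $s$ restricted to the plane $n^\perp$ has zero trace. Let $q_1,q_2$ be orthonormal principal vectors of this plane form. It vanishes on the bisectors $m=(q_1+q_2)/\sqrt2$ and $p=(q_1-q_2)/\sqrt2$, as required. (The existence of such axes is classical; see [Gurtin 1972] and [Bělík and Fosdick 1998]. This particular triplet occurs in [Norris 2006b, §2.2.3].)

**Case 2:** $\alpha_2\ge\alpha_3$, $Q=M$. Now $s$ must be diagonal, and we take orthonormal eigenvectors of $\tau$.

In both cases, for any triplet with $Qs=s$, put

$$C_\tau=\frac{|\operatorname{tr}\tau|}{3\alpha}\,J+\frac{\|\operatorname{dev}\tau\|}{\beta}\,Q.$$

Then

$$w(C_\tau)=|||\tau|||,\qquad C_\tau\varepsilon=\tau\quad\text{for every }\varepsilon\text{ matching }\tau. \tag{3-4}$$

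Indeed, the two moduli have the weights $3\alpha^2$ and $\beta^2$ in the cost, and (3-2) gives $C_\tau\varepsilon=\frac13(\operatorname{tr}\tau)I+Qs=\tau$.

It remains to complete a square. Let $t>0$, let $\varepsilon$ match $\tau$, and let $C$ be any cubic tensor. If $\tau=C\eta$, we expand $(\eta-t\varepsilon)\cdot C(\eta-t\varepsilon)\ge0$ and use (3-3) to find

$$\tau\cdot(C^{-1}\tau)\ge 2t\,|||\tau|||-t^2w(C). \tag{3-5}$$

If there is no such $\eta$, the left side is infinite and (3-5) still holds. For $C=C_\tau/t$ we may take $\eta=t\varepsilon$ by (3-4), and both sides equal $t\,|||\tau|||$.

Now let $\tau\in\Sigma(\Omega)$ be a field. Put $N(\tau)=\int_\Omega|||\tau|||\,dx>0$ and $t=N(\tau)/\Lambda$. Integrating (3-5), we obtain for every design

$$\int_\Omega\tau\cdot(C^{-1}\tau)\,dx\ge 2tN(\tau)-t^2\Lambda=\frac{N(\tau)^2}{\Lambda}. \tag{3-6}$$

Equality holds for the field $C(x)=C_{\tau(x)}/t$. This field is a design, since its cost is $N(\tau)/t=\Lambda$ and its triplets can be taken measurable (Remark 1). Interchanging the two infima in (2-2) gives

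$$Y^*=\inf_{\tau\in\Sigma(\Omega)}\frac{N(\tau)^2}{\Lambda}=\frac{Z^2}{\Lambda}.$$

If $\sigma$ minimizes (P), the case of equality in (3-6) shows that

$$C^*=\frac{\Lambda}{Z}\,C_\sigma \tag{3-7}$$

satisfies $Y(C^*)\le Z^2/\Lambda$. This design is thus optimal, and its moduli are (1-5). Statements (i) and (ii) are proved.

The eigenvalues of $C^*$ are $(a^*,g^*,g^*,g^*,0,0)$ in Case 1 and $(a^*,0,0,0,g^*,g^*)$ in Case 2. Where neither $\operatorname{tr}\sigma$ nor $\operatorname{dev}\sigma$ vanishes, exactly four or three of them, respectively, are nonzero. The material is absent exactly where $\sigma=0$.

**Remark 1.** The triplets are built from orthonormal eigenvectors of symmetric matrices of order 3 and 2, the latter written in the basis $(e_1-e_2)/\sqrt2$, $(e_1+e_2-2e_3)/\sqrt6$ of $n^\perp$. Such eigenvectors can be chosen as Borel functions of the matrix. Indeed, the spectral projectors are continuous on each of the finitely many Borel sets on which the ordered eigenvalues have fixed multiplicities. One applies the Gram–Schmidt process to their columns, discarding zero vectors.

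**Remark 2.** The value $Y^*$ is the same if only positive moduli are admitted. Given a design and $0<\delta<1$, keep the triplets and replace $(a,b,c)$ by $(1-\delta)(a,b,c)+\delta(\kappa,\kappa,\kappa)$, with the constant $\kappa>0$ fixed by (1-3). Then (2-3) grows at most by the factor $1/(1-\delta)$.

## 4. Formulation dual to the stress-based problem

By (3-1), each $\varepsilon\in B$ satisfies $\tau\cdot\varepsilon\le|||\tau|||$ for all $\tau$. Conversely, this inequality for $\tau=\pm I$ and $\tau=\operatorname{dev}\varepsilon$ gives $\varepsilon\in B$. Hence $B$ is the unit ball of the dual norm, that is,

$$|||\varepsilon|||^*=\max\Big\{\frac{|\operatorname{tr}\varepsilon|}{3\alpha},\ \frac{\|\operatorname{dev}\varepsilon\|}{\beta}\Big\}. \tag{4-1}$$

If $v$ is admissible in (P\*), then (2-1) and (3-1) give $f(v)\le N(\tau)$ for all $\tau\in\Sigma(\Omega)$. Thus $f(v)\le Z$.

Attainment follows by the standard duality argument for the distance from a subspace. Fix $\tau_0\in\Sigma(\Omega)$. In $L^1(\Omega;\mathbb E^2_s)$ with the norm $N$, the number $Z$ is the distance from $\tau_0$ to the linear subspace $\Sigma_0=\Sigma(\Omega)-\tau_0$. By the Hahn–Banach theorem, some linear functional of norm at most one vanishes on $\Sigma_0$ and equals $Z$ at $\tau_0$. By the duality of $L^1$ and $L^\infty$, it is represented by a field $e$ with $|||e|||^*\le1$, that is, $e\in B$ almost everywhere.

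The orthogonal complement of $E$ in $L^2$ is contained in $\Sigma_0$, so $e$ is orthogonal to it. Since $E$ is closed, $e=\varepsilon(\hat v)$ for some $\hat v\in H$. This field is admissible in (P\*), and

$$f(\hat v)=\int_\Omega\tau_0\cdot e\,dx=Z.$$

Statement (iii) is proved.

If the unit cost is $\operatorname{tr}C=a+3b+2c$, then $\alpha=1/\sqrt3$ and $\beta=\sqrt2$. The locking locus is then given by $|\operatorname{tr}\varepsilon|\le\sqrt3$ and $\|\operatorname{dev}\varepsilon\|\le\sqrt2$.

## 5. The equilibrium problem of the optimal structure

Let $\sigma$ minimize (P) and let $C^*$ be given by (3-7). The equilibrium problem is to find $u\in V(\Omega)$ such that

$$C^*\varepsilon(u)\in\Sigma(\Omega). \tag{5-1}$$

Let $\hat v$ maximize (P\*). The function $|||\sigma|||-\sigma\cdot\varepsilon(\hat v)$ is nonnegative by (3-1), and its integral is $Z-f(\hat v)=0$. Hence $\varepsilon(\hat v)$ matches $\sigma$ almost everywhere, and (3-4) gives

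$$C^*\varepsilon(u^*)=\sigma,\qquad u^*=\frac{Z}{\Lambda}\,\hat v. \tag{5-2}$$

Thus $u^*$ solves (5-1), and $f(u^*)=Z^2/\Lambda$.

Let $v\in V(\Omega)$ have zero energy, $\int_\Omega\varepsilon(v)\cdot(C^*\varepsilon(v))\,dx=0$. Since $C^*$ is positive semidefinite, $C^*\varepsilon(v)=0$ almost everywhere. By (2-1) and (5-2),

$$f(v)=\int_\Omega\sigma\cdot\varepsilon(v)\,dx=\int_\Omega\varepsilon(u^*)\cdot(C^*\varepsilon(v))\,dx=0.$$

Finally, let $u$ be any solution of (5-1). Subtracting the equations (2-1) for $C^*\varepsilon(u)$ and $C^*\varepsilon(u^*)$, both tested with $v=u-u^*$, we see that $v$ has zero energy. Hence $C^*\varepsilon(u)=\sigma$ and $f(u)=Z^2/\Lambda$. Statement (iv) is proved.

**Remark 3.** In [Czubacki and Lewiński 2015, §3] the coincidence of the actual stress with $\sigma$ is supported in Case 2 by an informal argument on trajectories, which excludes multiple principal stresses. Formula (5-2) shows that no exception is needed. In Case 1 it is stated there that the two fields differ, whereas (5-2) shows that they coincide. This agrees with the constitutive law (3-32) of that paper, because $\sigma$ has three equal normal components in the axes of Case 1.

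## 6. Final remarks

Cubic symmetry has entered the proof through two facts only. A projection of a deviator is no longer than the deviator, which gives (3-3). The axes can be turned so that the cheaper shear modulus carries the whole deviator, which gives (3-4). This explains why the norm (1-1) has the same form as in the isotropic design.

Statements (i) and (iii) do not require (P) to have a minimizer. By (3-6), any minimizing sequence of stresses produces a minimizing sequence of designs. In (ii) and (iv) a minimizer is assumed, as it is in the original paper. Its existence among integrable fields is not claimed here; the existence theory for problems of this type is set in spaces of measures, as in [Bołbotowski and Lewiński 2020].
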